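# The Almost Everywhere Hölder Exponent of the Solution Set of a Parametric Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized variational inequality whose operator is the union of a bounded family of uniformly Lipschitz, strongly monotone selections. The parameter is finite dimensional. The bounded convex feasible set is Lipschitz in the parameter and satisfies a one-sided condition of order $\alpha\in(1,2]$, and the selections are $\alpha/2$-Hölder in the parameter. We prove that, at almost every parameter, the solution set has pointwise Hölder exponent at least $\alpha/(2+(\alpha-1)D)$ in the Hausdorff metric. Here $D\in[0,2]$ is the two-dimensional box dimension profile of the family of selections. The exponent is attained for every compact family of translations, after two dimensions are added to the space. For $\alpha=2$, the optimal exponents for strongly monotone vector variational inequalities with one, two, and three or more criteria are $1$, $2/3$, and $1/2$.

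## 1. Introduction

Many equilibrium models are variational inequalities over a feasible set that moves with a parameter $\lambda$. A basic task of stability analysis is to determine how fast the solutions move in response.

For a single-valued strongly monotone operator, this task was approached by Dafermos [2] through the metric projection. Yen [3] proved that a pseudo-Lipschitz feasible set gives a $1/2$-Hölder solution; see also Attouch and Wets [4]. Mordukhovich, Nghia, and Pham [6, 7] obtained the same exponent for much more general variational systems. Lipschitz estimates require further structure, such as the constant rank conditions in [8]. A recent example of Benko and Rockafellar [9] shows that they can fail even for strongly convex problems.

Less is known when solutions are not unique. Lee et al. [5] obtained the exponent $1/2$, in the Hausdorff metric, for strongly monotone vector variational inequalities. Wang and Li [1] considered operators that are unions of strongly monotone Lipschitz selections. They showed that a pseudo-Hölder feasible set of order $\alpha$ gives an $\alpha/2$-Hölder local solution set, and they pointed out that $\alpha>1$ is allowed. On a convex parameter set, however, their hypothesis with $\alpha>1$ prevents the feasible set from moving. Thus, for moving sets, these Hölder estimates all stop at $1/2$. None of their exponents depends on how many selections there are.

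This suggests the following question. Suppose that order $\alpha>1$ is understood in a sense that smooth constraints satisfy. Does the exponent $\alpha/2$ hold at typical parameters, and does nonuniqueness affect the answer?

We show that nonuniqueness lowers the exponent by an amount that can be determined exactly. Under assumptions (H₁)–(H₃) below, with a finite-dimensional parameter, the pointwise exponent of the solution set is almost everywhere at least

$$\sigma=\frac{\alpha}{2+(\alpha-1)D}\tag{1}$$

(Theorem 10). The number $D\in[0,2]$ measures the family of selections. If that family is isometric to a compact subset of a Euclidean space, then $D$ is the upper box dimension of almost every planar projection of the subset. The exponent $\sigma$ equals $\alpha/2$ when $D=0$ and exceeds $1/2$ exactly when $D<2$. Conversely, for each compact set $Y$ in a Hilbert space, we construct a problem whose family of selections is isometric to $Y$ and whose exponent is at most $\sigma$ at every parameter (Theorem 13). We know of no earlier result that ties the stability exponent to a dimension of the operator.

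For a single selection, our starting point is the familiar approximate monotonicity of multipliers. The main step is to compare the multipliers of different selections on different scales. Several tools are borrowed. The condition of order $\alpha$ is a variant of Rolewicz's paraconvexity [10], and dimension profiles are due to Falconer and Howroyd [11, 12]. One-sided Hölder bounds are used to control fractional variation in conservation laws [13]. The construction uses the metric Ramsey theorem [14, 15], the ordering of ultrametric subsets as in [16], and Lasry–Lions regularization [17].

Section 2 states the problem and collects the auxiliary lemmas. Section 3 proves the estimate and its sharpness, and ends with the example of vector variational inequalities.

## 2. Preliminaries

Let $E$ be a real Hilbert space, let $X\subset E$ be closed, bounded, and convex, and let $\Lambda\subset\mathbb R^n$ be open, bounded, and convex. Fix $1<\alpha\le2$ and put $\gamma=\alpha-1$. We write $B(x,r)$ for a closed ball, $H$ for the Hausdorff distance, $P_K$ for the metric projection, and $\operatorname{meas}$ for Lebesgue outer measure. For two points $a_0,a_1$ and $s\in[0,1]$, set
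$$a_s=(1-s)a_0+sa_1,\qquad \Delta a=a_1-a_0.$$

Let $K:\Lambda\rightrightarrows X$ have nonempty closed convex values, and let $T:X\times\Lambda\rightrightarrows E$. The problem is to find $x\in K(\lambda)$ and $z^*\in T(x,\lambda)$ with

$$\langle z^*,y-x\rangle\ge0\qquad\forall y\in K(\lambda).\tag{2}$$

Denote the set of solutions $x$ by $S(\lambda)$. This is the local solution set of [1], with $K(\lambda)\cap X$ renamed $K(\lambda)$ and the two parameters merged. Its oscillation and its *pointwise Hölder exponent* are
$$\omega(\lambda,\delta)=\sup_{\lambda'\in\Lambda\cap B(\lambda,\delta)}H(S(\lambda'),S(\lambda)),$$
$$\chi(\lambda)=\sup\{a\ge0:\ \omega(\lambda,\delta)=O(\delta^a)\text{ as }\delta\downarrow0\}.$$
When $n=1$ and $p>0$, the *$p$-variation* of $S$ on an interval is the supremum of $\sum_iH(S(\lambda_i),S(\lambda_{i+1}))^p$ over its finite partitions.

**Definition 1.** The mapping $K$ is *of order $\alpha$* if there is $k>0$ such that, for all $\lambda_0,\lambda_1\in\Lambda$, $x_0\in K(\lambda_0)$, $x_1\in K(\lambda_1)$, and $s\in[0,1]$,

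$$H(K(\lambda_0),K(\lambda_1))\le k|\Delta\lambda|,\tag{3}$$

$$d(x_s,K(\lambda_s))\le ks(1-s)\big(|\Delta\lambda|^\alpha+|\Delta\lambda|\,\|\Delta x\|\big).\tag{4}$$

*Remark 2.* The hypothesis in [1] is $K(\lambda')\cap W\subset K(\lambda)+k|\lambda'-\lambda|^\alpha B(0,1)$. Divide a short parameter segment into $N$ equal parts. The total displacement allowed is $O(N^{1-\alpha})$, so for $\alpha>1$ the set $K(\lambda)\cap\operatorname{int}W$ is locally constant. Definition 1 avoids this degeneracy. Every Lipschitz mapping with convex graph is of order $2$, and the next lemma covers smooth convex constraints.

**Lemma 3.** *Let $K(\lambda)=\{x\in X:g_i(x,\lambda)\le0\ \forall i\}$, with an arbitrary index set. Suppose that each $g_i$ is continuous and convex in $x$ and differentiable in $\lambda$, and that, uniformly in $i$,*
$$|\nabla_\lambda g_i|\le A,\qquad |\nabla_\lambda g_i(x,\lambda)-\nabla_\lambda g_i(x',\lambda')|\le A(\|x-x'\|+|\lambda-\lambda'|^\gamma).$$
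*Suppose also that there is $c>0$ such that, for each $\lambda$, some $\hat x\in X$ satisfies $\sup_i g_i(\hat x,\lambda)\le-c$. Then $K$ is of order $\alpha$.*

*Proof.* Moving $x\in X$ toward $\hat x$ gives Robinson's error bound [18],
$$d(x,K(\lambda))\le c^{-1}\operatorname{diam}X\cdot\sup_i g_i(x,\lambda)_+.$$
This implies (3). By convexity and feasibility,
$$g_i(x_s,\lambda_s)\le(1-s)\big[g_i(x_0,\lambda_s)-g_i(x_0,\lambda_0)\big]+s\big[g_i(x_1,\lambda_s)-g_i(x_1,\lambda_1)\big].$$
By the mean value theorem, the right side equals
$$s(1-s)\langle\nabla_\lambda g_i(x_0,\lambda')-\nabla_\lambda g_i(x_1,\lambda''),\Delta\lambda\rangle$$
for some $\lambda',\lambda''\in[\lambda_0,\lambda_1]$. The error bound now gives (4). □

**Definition 4.** For a nonempty bounded metric space $(Y,\varrho)$ and $\varepsilon>0$, let
$$Q(Y,\varepsilon)=\inf\Big\{\sum_i(r_i/\varepsilon)^2:\ Y=\bigcup_iB(y_i,r_i),\ r_i\ge\varepsilon\Big\},$$
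where the covers are finite, and let
$$D(Y)=\limsup_{\varepsilon\downarrow0}\frac{\log Q(Y,\varepsilon)}{\log(1/\varepsilon)}.$$

Covering by one ball, or by balls of radius $\varepsilon$, shows that $0\le D(Y)\le\min\{2,\overline{\dim}_BY\}$, where $\overline{\dim}_B$ is the upper box dimension.

**Lemma 5.** (a) *For each $\varepsilon>0$ there is a finite set $A\subset Y$ with $\#A\ge Q(Y,\varepsilon)/50$ and*

$$\#(A\cap B(y,r))\le(r/\varepsilon)^2\qquad\forall y\in Y,\ r\ge\varepsilon.\tag{5}$$

(b) *If $Y\subset\mathbb R^N$ is compact and $N\ge3$, then $D(Y)$ is the upper box dimension of the orthogonal projection of $Y$ onto almost every two-dimensional subspace.*

*Proof.* (a) Singletons satisfy (5), and the sets satisfying (5) have bounded cardinality. Take such a set $A$ of largest cardinality. Every $y\in Y$ lies in a ball $B$ of radius $r\ge\varepsilon$ with
$$(r/\varepsilon)^2\le2\,\#(A\cap B).$$
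Indeed, for $y\in A$ take $B(y,\varepsilon)$. For $y\notin A$ take a ball on which $A\cup\{y\}$ violates (5).

These balls have bounded radii. The Vitali covering lemma gives a disjoint subfamily whose fivefold enlargements cover $Y$. The subfamily is finite, since each member meets $A$. Hence $Q(Y,\varepsilon)\le50\,\#A$.

(b) Define $\operatorname{Cap}_\varepsilon(Y)$ as the reciprocal of the least energy
$$\iint\min\{1,\varepsilon^2/|y-y'|^2\}\,d\nu(y)\,d\nu(y')$$
of a probability measure $\nu$ on $Y$. The projection theorem of [12] states that almost every planar projection of $Y$ has upper box dimension $\limsup_{\varepsilon\downarrow0}\log\operatorname{Cap}_\varepsilon(Y)/\log(1/\varepsilon)$.

By (5) and summation over dyadic annuli, the uniform measure on $A$ has energy $O(\log(1/\varepsilon)/\#A)$. Conversely, given a cover as in Definition 4, partition $Y$ into Borel sets $Y_i\subset B(y_i,r_i)$. By the Cauchy–Schwarz inequality, every $\nu$ has energy at least
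$$\sum_i\nu(Y_i)^2\Big(\frac{\varepsilon}{2r_i}\Big)^2\ge\Big(4\sum_i(r_i/\varepsilon)^2\Big)^{-1}.$$
Thus $\operatorname{Cap}_\varepsilon(Y)$ and $Q(Y,\varepsilon)$ agree up to a factor $O(\log(1/\varepsilon))$. □

We use the metric Ramsey theorem in the following form [14, 15]. For each $\vartheta\in(0,1)$ there is $L\ge1$ such that every finite metric space $(A,\varrho)$ has a subset $A'$ with $\#A'\ge(\#A)^{1-\vartheta}$ that carries an ultrametric $\varrho'$ with $\varrho\le\varrho'\le L\varrho$.

**Lemma 6.** *Let $0<d<D(Y)$ or $d=0$. There are arbitrarily small $\varepsilon>0$ for which $Y$ contains points $y_0,\dots,y_{M-1}$, with $M=\lceil\varepsilon^{-d}\rceil$, such that*

$$\varrho(y_i,y_j)^2\ge\varepsilon^2|i-j|\qquad\forall i,j.\tag{6}$$

*Proof.* The case $d=0$ is trivial. Otherwise choose $d'<D(Y)$ and $\vartheta$ with $(1-\vartheta)d'>d$. For arbitrarily small $\varepsilon'$, Lemma 5(a) gives a set $A$ satisfying (5) at scale $\varepsilon'$ with $\#A\ge(\varepsilon')^{-d'}/50$. Distinct points of $A$ are more than $\varepsilon'$ apart.

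Take $A'$ from the Ramsey theorem. Ultrametric balls are nested or disjoint, so $A'$ can be enumerated in such a way that each $\varrho'$-ball is a block of consecutive points. For $i<j$, the points $y_i,\dots,y_j$ then lie in $B(y_i,L\varrho(y_i,y_j))$. By (5), inequality (6) holds with $\varepsilon=\varepsilon'/L$. For small $\varepsilon'$ we have $\#A'\ge\lceil\varepsilon^{-d}\rceil$, and we keep the first $M$ points. □

**Lemma 7.** *Let $f$ be a real function on an interval of length at most $R$. Suppose that $|f|\le A$ and that $f(r')-f(r)\ge-A(r'-r)^\gamma$ for $r<r'$. Then, for all $\ell,\kappa>0$,*
$$\operatorname{meas}\{r:f(r+\ell)-f(r)>\kappa\}\le2\ell\,\big(A(2+R^\gamma)/\kappa\big)^{1/\gamma}.$$

*Proof.* Suppose that $r_1<\dots<r_N$ belong to this set and that $g_i=r_{i+1}-r_i-\ell\ge0$ for $i<N$. Since $\sum_i g_i\le R$,
$$2A\ge f(r_N+\ell)-f(r_1)\ge N\kappa-A\sum_ig_i^\gamma\ge N\kappa-AR^\gamma N^{1-\gamma}.$$
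Hence $N^\gamma\kappa\le A(2+R^\gamma)$. For a maximal such collection, the intervals $[r_i-\ell,r_i+\ell]$ cover the set. □

## 3. Main Results

From now on,
$$T(x,\lambda)=\{t(x,\lambda):t\in\mathcal F\},$$
where $\mathcal F$ is a nonempty, uniformly bounded family of mappings $X\times\Lambda\to E$. We make the following assumptions.

**(H₁)** There are $h,l>0$ and $\beta\ge\alpha/2$ such that every $t\in\mathcal F$ satisfies
$$\|t(x,\lambda)-t(x',\lambda')\|\le h\|x-x'\|+l|\lambda-\lambda'|^\beta.$$

**(H₂)** There is $m>0$ such that every $t\in\mathcal F$ satisfies
$$\langle t(x,\lambda)-t(x',\lambda),x-x'\rangle\ge m\|x-x'\|^2.$$

**(H₃)** $K$ is of order $\alpha$.

Apart from the restriction on $\beta$, the first two are the selection hypotheses of [1]. We do not assume that the solution is unique at any parameter.

Give $\mathcal F$ the metric $\varrho(t,t')=\sup_{X\times\Lambda}\|t-t'\|$. Put $Q(\varepsilon)=Q(\mathcal F,\varepsilon)$ and $D=D(\mathcal F)$, and define $\sigma$ by (1).

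For $0<\rho<m/h^2$, the mapping $x\mapsto P_{K(\lambda)}(x-\rho t(x,\lambda))$ is a contraction of $X$. Its fixed point $x_t(\lambda)$ is the unique solution belonging to the selection $t$, and

$$S(\lambda)=\{x_t(\lambda):t\in\mathcal F\}.\tag{7}$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on the data and on the compact set $\Lambda_0$ introduced below, but not on the selections, points, or scales under consideration.

**Lemma 8.** *Under (H₁)–(H₃), there are uniformly bounded Borel mappings $w_t:\Lambda\to\mathbb R^n$, $t\in\mathcal F$, such that, for all $t,t',\lambda,\lambda'$,*

$$\frac m2\|x_t(\lambda)-x_{t'}(\lambda')\|^2\le\langle w_t(\lambda)-w_{t'}(\lambda'),\lambda-\lambda'\rangle+C\big(|\lambda-\lambda'|^\alpha+\varrho(t,t')^2\big).\tag{8}$$

*In particular,*

$$\|x_t(\lambda)-x_t(\lambda')\|^2\le C|\lambda-\lambda'|.\tag{9}$$

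*Proof.* Fix $t$ and $\lambda$. Put $x=x_t(\lambda)$ and $v=t(x,\lambda)$, and define
$$f(y)=\langle v,y-x\rangle+\tfrac12\|y-x\|^2,\qquad\varphi(\lambda')=\min_{K(\lambda')}f.$$
The function $f$ has a Lipschitz constant $L$ on $X$ that is independent of $t$ and $\lambda$. We have $\varphi(\lambda)=0$, and $\varphi$ is $Lk$-Lipschitz by (3).

Apply (4) to the minimizers $x_0,x_1$ at two parameters $\lambda_0,\lambda_1$. This gives
$$\begin{aligned}\varphi(\lambda_s)-(1-s)\varphi(\lambda_0)-s\varphi(\lambda_1)&\le s(1-s)\big(Lk|\Delta\lambda|^\alpha+Lk|\Delta\lambda|\|\Delta x\|-\tfrac12\|\Delta x\|^2\big)\\&\le C|\Delta\lambda|^\alpha.\end{aligned}$$
Since $\alpha>1$, the positively homogeneous function $\varphi^+(u)=\limsup_{s\downarrow0}\varphi(\lambda+su)/s$ is convex. It therefore has a linear minorant $\langle w,\cdot\rangle$, and $|w|\le Lk$.

Next let $\lambda'\in\Lambda$ and $x'\in K(\lambda')$. Apply (4) to $(\lambda,x)$ and $(\lambda',x')$, and let $s\downarrow0$. The resulting bound on $\varphi^+(\lambda'-\lambda)$ gives

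$$\langle w,\lambda'-\lambda\rangle\le\langle v,x'-x\rangle+Lk\big(|\lambda'-\lambda|^\alpha+|\lambda'-\lambda|\|x'-x\|\big).\tag{10}$$

Let $w_t(\lambda)$ be any vector of norm at most $Lk$ that satisfies (10) for all such $(\lambda',x')$.

Now take $x'=x_{t'}(\lambda')$ and $v'=t'(x',\lambda')$. Adding (10) to its counterpart for $(t',\lambda')$ yields
$$\langle v-v',x-x'\rangle\le\langle w_t(\lambda)-w_{t'}(\lambda'),\lambda-\lambda'\rangle+2Lk\big(|\lambda-\lambda'|^\alpha+|\lambda-\lambda'|\|x-x'\|\big).$$
By (H₁) and (H₂), the left side is at least
$$m\|x-x'\|^2-\big(l|\lambda-\lambda'|^\beta+\varrho(t,t')\big)\|x-x'\|.$$
Young's inequality gives (8), because $\Lambda$ is bounded and $\min\{2,2\beta\}\ge\alpha$. Then (9) follows.

In particular, $x_t$ is continuous. The mapping that assigns to $\lambda$ the admissible vectors $w_t(\lambda)$ is thus bounded, with closed graph and nonempty values. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. □

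Fix a simplex in $\mathbb R^n$ with vertices $v_0,\dots,v_n$ and $\sum_iv_i=0$. Take it so large that all barycentric coordinates of points of the unit ball are at least $1/(2n+2)$. Fix a compact set $\Lambda_0\subset\Lambda$. Choose $\ell_0>0$ such that $\lambda+\ell v_i\in\Lambda$ whenever $\lambda\in\Lambda_0$ and $0<\ell\le\ell_0$. For such $\lambda$ and $\ell$, define
$$\Phi_t(\lambda,\ell)=\sum_{i=0}^n\langle w_t(\lambda+\ell v_i),v_i\rangle.$$
This is a discrete flux of $w_t$. The next lemma shows that the flux of one selection, measured on a larger scale, detects the fast motion of all nearby selections.

**Lemma 9.** *There are constants $C_1,C_2>0$ for which the following statements hold.*

(a) *If $\lambda\in\Lambda_0$, $0<2\delta\le\ell\le\ell_0$, and $|\lambda'-\lambda|\le\delta$, then for all $t,t'\in\mathcal F$,*
$$\frac{\|x_t(\lambda')-x_t(\lambda)\|^2}{\delta}\le C_1\Phi_{t'}(\lambda,\ell)+C_2\Big(\ell^\gamma+\frac{\varrho(t,t')^2}{\ell}\Big).$$

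(b) *For $t\in\mathcal F$, $0<\ell\le\ell_0$, and $\kappa>0$,*
$$\operatorname{meas}\{\lambda\in\Lambda_0:\Phi_t(\lambda,\ell)>\kappa\}\le C\ell\kappa^{-1/\gamma}.$$

*Proof.* For weights $\theta_i$ with sum $1$, points $p_i$ with mean $\bar p=\sum_i\theta_ip_i$, and arbitrary vectors $b_i,b$, we have

$$\sum_i\theta_i\langle b_i-b,p_i-\bar p\rangle=\sum_{i<j}\theta_i\theta_j\langle b_i-b_j,p_i-p_j\rangle.\tag{11}$$

Equal weights give

$$(n+1)\Phi_t(\lambda,\ell)=\sum_{i<j}\langle w_t(\lambda+\ell v_i)-w_t(\lambda+\ell v_j),v_i-v_j\rangle.\tag{12}$$

(a) Put $p_i=\lambda+\delta v_i$ and $a_{ij}=\langle w_t(p_i)-w_t(p_j),p_i-p_j\rangle$. By (8), $a_{ij}\ge-C\delta^\alpha$. Write $\lambda'=\sum_i\theta_ip_i$ with $\theta_i\ge1/(2n+2)$. Then (8), (11), and (12) give
$$\begin{aligned}\frac m2\sum_i\theta_i\|x_t(p_i)-x_t(\lambda')\|^2&\le\sum_{i<j}\theta_i\theta_ja_{ij}+C\delta^\alpha\\&\le\sum_{i<j}a_{ij}+C\delta^\alpha=(n+1)\delta\,\Phi_t(\lambda,\delta)+C\delta^\alpha.\end{aligned}$$
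This also holds with $\lambda$ in place of $\lambda'$. Comparing both solutions with $x_t(p_0)$, we obtain

$$\|x_t(\lambda')-x_t(\lambda)\|^2\le C_1\delta\,\Phi_t(\lambda,\delta)+C\delta^\alpha.\tag{13}$$

Now apply (8) to $(t',\lambda+\ell v_i)$ and $(t,\lambda+\delta v_i)$, and use that its left side is nonnegative. Divide by $\ell-\delta\ge\ell/2$ and sum over $i$. The result is
$$\Phi_t(\lambda,\delta)\le\Phi_{t'}(\lambda,\ell)+C\big(\ell^\gamma+\varrho(t,t')^2/\ell\big).$$
Together with (13), this proves (a).

(b) If $\Phi_t(\lambda,\ell)>\kappa$, then some term on the right of (12) exceeds $2\kappa/n$. Fix $i<j$ and put $u=v_i-v_j$. By (8), on each line parallel to $u$ the function $f(r)=\langle w_t(a+ru),u\rangle$ satisfies the hypotheses of Lemma 7 with uniform constants. The term in question has the form $f(r+\ell)-f(r)$. Lemma 7 and Fubini's theorem, followed by summation over the pairs $i<j$, prove (b). □

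We can now prove the first main result.

**Theorem 10.** *Suppose that (H₁)–(H₃) hold.*

(a) *For each compact $\Lambda_0\subset\Lambda$ there is $C$ such that, for all $\delta,\varepsilon>0$,*

$$\operatorname{meas}\{\lambda\in\Lambda_0:\omega(\lambda,\delta)>\varepsilon\}\le C\,Q(\varepsilon)\Big(\frac{\delta^\alpha}{\varepsilon^2}\Big)^{1/(\alpha-1)}.\tag{14}$$

(b) *For almost every $\lambda\in\Lambda$, we have $\chi(\lambda)\ge\sigma$.*

(c) *If $n=1$ and $p>1/\sigma$, then $S$ has finite $p$-variation on compact subintervals of $\Lambda$.*

*Proof.* (a) Put $\kappa=\varepsilon^2/\delta$ and $\tau=\kappa^{1/\gamma}$. By (7) and (9), the set in (14) is empty unless $\kappa\le C$. We may therefore assume that $\tau\le C$. Let $N=\max\{2,4C_2\}$. Choose $c>0$, independent of $\delta$ and $\varepsilon$, such that $C_2c^\gamma\le1/4$ and $c\tau\le\ell_0$.

Cover $\mathcal F$ by finitely many balls $B(t_i,r_i)$ with $r_i\ge\varepsilon$. Let $\Omega_i$ be the set of $\lambda\in\Lambda_0$ such that
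$$\|x_t(\lambda')-x_t(\lambda)\|>\varepsilon\quad\text{for some }t\in B(t_i,r_i)\text{ and }\lambda'\in\Lambda\cap B(\lambda,\delta).$$
By (7), these sets cover the set in (14). Put $\ell_i=N\delta(r_i/\varepsilon)^2$, so that $\ell_i\ge2\delta$ and $r_i^2/\ell_i=\kappa/N$. We claim that

$$\operatorname{meas}\Omega_i\le C\ell_i/\tau.\tag{15}$$

If $\ell_i\ge c\tau$, this follows from the boundedness of $\Lambda_0$. Otherwise Lemma 9(a) applies, and for $\lambda\in\Omega_i$ it gives
$$\kappa<C_1\Phi_{t_i}(\lambda,\ell_i)+C_2(c^\gamma+1/N)\kappa\le C_1\Phi_{t_i}(\lambda,\ell_i)+\kappa/2.$$
Lemma 9(b) then yields (15).

Sum (15) over $i$ and take the infimum over covers. Since $\delta/\tau=(\delta^\alpha/\varepsilon^2)^{1/\gamma}$, we obtain (14).

(b) Let $0<a<\sigma$, and choose $d>D$ with $a(2+\gamma d)<\alpha$. For small $\delta$ and $\varepsilon=\delta^a$, the right side of (14) is at most
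$$C\delta^{(\alpha-a(2+\gamma d))/\gamma}.$$
These bounds are summable over $\delta=2^{-j}$. By the Borel–Cantelli lemma and the monotonicity of $\omega(\lambda,\cdot)$, we have $\chi\ge a$ almost everywhere on $\Lambda_0$. Let $a\uparrow\sigma$ along a sequence, and exhaust $\Lambda$ by compact sets.

(c) Take a partition of a compact interval $\Lambda_0$. Let $J(\varepsilon)$ be the number of its intervals whose endpoint solution sets are more than $2\varepsilon$ apart. If such an interval has length in $(\delta'/2,\delta']$, then $\omega(\lambda,\delta')>\varepsilon$ at each of its points. By (14), there are at most $CQ(\varepsilon)(\delta'/\varepsilon^2)^{1/\gamma}$ intervals of this kind.

Sum over $\delta'=2^{-j}\delta$, $j\ge0$, and count the intervals longer than $\delta$ separately. This gives
$$J(\varepsilon)\le C/\delta+CQ(\varepsilon)(\delta/\varepsilon^2)^{1/\gamma}.$$
The choice $\delta=\varepsilon^{2/\alpha}Q(\varepsilon)^{-\gamma/\alpha}$ yields $J(\varepsilon)\le C\varepsilon^{-2/\alpha}Q(\varepsilon)^{\gamma/\alpha}$. For $p>1/\sigma$, the sum of $\varepsilon^pJ(\varepsilon)$ over dyadic $\varepsilon\le\operatorname{diam}X$ is therefore bounded independently of the partition. This proves (c). □

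We turn to sharpness. Let $Y$ be a nonempty compact subset of a Hilbert space $E_0$. Put $Z=E_0\times\mathbb R$ and $e=(0,1)\in Z$, and take

$$E=Z\times\mathbb R,\qquad\Lambda=(0,1),\qquad T(x)=\{x-(\xi,0,0):\xi\in Y\}.\tag{16}$$

The selections $x\mapsto x-(\xi,0,0)$ satisfy (H₁) and (H₂) with $h=m=1$, and they form a family isometric to $Y$. The solution set is the projection of $Y\times\{0\}\times\{0\}$ onto $K(\lambda)$.

We shall generate $K$ from a scalar function. Call $\psi:\mathbb R\times Z\to[0,L]$ *$L$-regular* if it is $L$-Lipschitz in $\lambda$, the function $L\|y\|^2-\psi(\lambda,y)$ is convex in $y$, and

$$\psi(\lambda_s,y_s)\le(1-s)\psi(\lambda_0,y_0)+s\psi(\lambda_1,y_1)+Ls(1-s)\big(\|\Delta y\|^2+|\Delta\lambda|^\alpha\big)\tag{17}$$

for all pairs of points and all $s\in[0,1]$. In this case both functions $L\|y\|^2\pm\psi(\lambda,y)$ are convex and continuous in $y$. It is standard that the gradient $\nabla\psi$ with respect to $y$ then exists and is $2L$-Lipschitz in $y$; see [17]. Evaluating $\psi\ge0$ at $y-\nabla\psi/(2L)$ gives

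$$\|\nabla\psi\|^2\le4L\psi.\tag{18}$$

**Lemma 11.** *Let $\psi$ be $1/16$-regular. There are a closed bounded convex set $X\subset E$ and a mapping $K:\Lambda\rightrightarrows X$ of order $\alpha$ such that, for $y\in Y\times\{0\}$, the $Z$-component of $P_{K(\lambda)}(y,0)$ is*

$$z(\lambda,y)=\tfrac12y-\nabla\psi(\lambda,y).\tag{19}$$

*If $\alpha=2$, the graph of $K$ is convex.*

*Proof.* Let $B\subset Z$ be a closed ball containing all the points (19). Define
$$V(\lambda,z)=\sup_{v\in Z}\big[\psi(\lambda,2z+v)-\tfrac14\|v\|^2\big],$$
$$G(\lambda,z)=\big(R^2+\lambda^2+\|z\|^2+2V(\lambda,z)\big)^{1/2}.$$
The function $V$ is nonnegative, bounded, and Lipschitz. Choose $R\ge1$ so large that $G$ is $1/2$-Lipschitz on $\Lambda\times B$ for the Hilbert product norm.

Take two points of $\Lambda\times B$, with values $G_0,G_1$, and put $\bar G=(1-s)G_0+sG_1$. By (17), the function $2V$ satisfies the convexity inequality with error $s(1-s)(\frac12\|\Delta z\|^2+\frac18|\Delta\lambda|^\alpha)$. Therefore
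$$\begin{aligned}G(\lambda_s,z_s)^2-\bar G^2&\le s(1-s)\big[(\Delta G)^2-|\Delta\lambda|^2-\tfrac12\|\Delta z\|^2+\tfrac18|\Delta\lambda|^\alpha\big]\\&\le s(1-s)\big[\tfrac18|\Delta\lambda|^\alpha-\tfrac34|\Delta\lambda|^2\big].\end{aligned}$$
Hence $G(\lambda_s,z_s)\le\bar G+s(1-s)|\Delta\lambda|^\alpha$. Moreover, $G$ is convex in $z$, and it is jointly convex when $\alpha=2$.

Put $X=B\times[0,\sup_{\Lambda\times B}G]$ and
$$K(\lambda)=\{(z,r)\in X:r\ge G(\lambda,z)\}.$$
These sets are nonempty, closed, and convex. For $(z,r)\in X$ we have $d((z,r),K(\lambda))\le(G(\lambda,z)-r)_+$. Thus (3) and (4) hold with $k=1$.

The $Z$-component of $P_{K(\lambda)}(y,0)$ is the unique minimizer on $B$ of $\|z-y\|^2+G(\lambda,z)^2$. Taking $v=y-2z$ in the definition of $V$ gives
$$\tfrac12\|z-y\|^2+\tfrac12\|z\|^2+V(\lambda,z)\ge\psi(\lambda,y)+\tfrac14\|y\|^2.$$
The expression maximized in $V$ is concave in $v$. For $z=z(\lambda,y)$, its gradient vanishes at $v=y-2z$, so equality holds. This proves (19). □

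The next lemma provides one scale of the construction. The points $y_j$ take turns in moving quickly, so that every parameter is close to a fast movement of some solution.

**Lemma 12.** *Let $y_0,\dots,y_{M-1}\in Y$ satisfy (6), with $M\varepsilon^2\le1$. Put $\delta=\varepsilon^{2/\alpha}M^{-\gamma/\alpha}$. There is a $4$-regular function $\psi$ with the following properties.*

(a) *$\|\nabla\psi\|\le2\varepsilon\sqrt M$, and $\nabla\psi$ is $(8\varepsilon/\delta)$-Lipschitz in $\lambda$.*

(b) *For every integer $i\equiv j\pmod M$,*
$$\nabla\psi\big(i\delta\pm\delta/16,(y_j,0)\big)=\pm\tfrac12\varepsilon e.$$

*Proof.* Put $\tau=M\delta$, $b=\tau^{\alpha-2}$, $\kappa=\tau^{\alpha-1}$, and $a=\delta/\varepsilon$. Then
$$\tau^\alpha=M\varepsilon^2\le1,\qquad\kappa\delta=\varepsilon^2,\qquad a\kappa=\varepsilon,\qquad a^2b=1/M.$$
Let $W$ be the $\tau$-periodic function with $W(r)=br(\tau-r)$ on $[0,\tau]$. It is $\kappa$-Lipschitz and takes values in $[0,\tau^\alpha/4]$. Its one-sided derivatives at $0$ are $\pm\kappa$, and $W(r)+br^2$ is convex. For $y=(\xi,\eta)\in Z$, define
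$$U(\lambda,y)=\max\Big\{0,\ \max_{0\le j<M}\big[W(\lambda-j\delta+a\eta)-\|\xi-y_j\|^2\big]\Big\},$$
$$\psi(\lambda,y)=\inf_{v\in Z}\big[U(\lambda,y+v)+4\|v\|^2\big].$$
Then $0\le\psi\le\tau^\alpha/4$, and $\psi$ is $\kappa$-Lipschitz in $\lambda$, where $\kappa\le1$. The function $4\|y\|^2-\psi$ is a supremum of affine functions of $y$, so it is convex in $y$.

We check (17). The function $U$ satisfies the convexity inequality with error
$$s(1-s)\big[b(\Delta\lambda+a\Delta\eta)^2+\|\Delta\xi\|^2\big]\le s(1-s)\big[2b|\Delta\lambda|^2+2\|\Delta y\|^2\big].$$
Interpolate almost minimizing vectors $v_0,v_1$ in the definition of $\psi$, and use
$$2\|\Delta y+\Delta v\|^2-4\|\Delta v\|^2\le4\|\Delta y\|^2.$$
It follows that $\psi$ satisfies the convexity inequality with error $s(1-s)[2b|\Delta\lambda|^2+4\|\Delta y\|^2]$.

If $|\Delta\lambda|\le\tau$, then $b|\Delta\lambda|^2\le|\Delta\lambda|^\alpha$, and (17) follows. If $|\Delta\lambda|>\tau$, use the last inequality at the fixed parameter $\lambda_s$, and then change the parameter at the two endpoints. The additional error is at most
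$$2s(1-s)\kappa|\Delta\lambda|\le2s(1-s)|\Delta\lambda|^\alpha.$$
Thus $\psi$ is $4$-regular.

The first assertion of (a) follows from (18). The second holds because $\nabla\psi$ is $8$-Lipschitz in $y$ and $\psi(\lambda+r,y)=\psi(\lambda,y+(r/a)e)$.

For (b), observe that (6) gives
$$W(r-j'\delta)-W(r-j\delta)\le\kappa\delta|j-j'|\le\|y_j-y_{j'}\|^2.$$
Hence the $j$th term attains the maximum in $U$ when $\xi=y_j$. Put $r=\lambda-i\delta+a\eta$ and
$$\widetilde W(r)=\min_{\zeta\in\mathbb R}\big[W(r+a\zeta)+4\zeta^2\big].$$
Bounding $U$ from below by its $j$th term, and using periodicity, gives
$$\psi(\lambda,(\xi,\eta))\ge\widetilde W(r)-\tfrac43\|\xi-y_j\|^2.$$
Taking $v=\zeta e$ in the definition of $\psi$ shows that equality holds at $\xi=y_j$. Thus the $\xi$-gradient of $\psi$ vanishes there.

The function minimized in $\widetilde W$ is convex, since $a^2b\le1$. Its subdifferential at $\zeta=-r/a$ is $[-\varepsilon,\varepsilon]-8r/a$, which contains $0$ when $|r|\le\delta/8$. In this range $\widetilde W(r)=4r^2/a^2$. At $r=\pm\delta/16$, the $\eta$-derivative of $\psi$ is therefore $8r/a=\pm\varepsilon/2$. □

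**Theorem 13.** *Let $1<\alpha\le2$, and let $Y$ be any nonempty compact subset of a Hilbert space $E_0$. Define $E,\Lambda,T$ by (16), and let $\sigma$ be given by (1) with $D=D(Y)$. There are a closed bounded convex set $X\subset E$ and a mapping $K:\Lambda\rightrightarrows X$ of order $\alpha$, with convex graph if $\alpha=2$, such that:*

(a) *$\chi(\lambda)\le\sigma$ for every $\lambda\in\Lambda$, with equality almost everywhere;*

(b) *for $0<p<1/\sigma$, the $p$-variation of $S$ is infinite on every nondegenerate subinterval of $\Lambda$.*

*Proof.* If $\sigma=1$, take $K(\lambda)=\{(0,0,\lambda)\}$. Suppose now that $\sigma<1$. Choose numbers $d_j\to D$, each allowed in Lemma 6, such that
$$\sigma_j=\alpha/(2+\gamma d_j)<1.$$
Each $d_j$ is less than $2$. Put $c_j=2^{-j-6}$ for $j\ge1$, and put $\varepsilon_0=1$.

Using Lemma 6 with $d=d_j$, choose successively scales $\varepsilon_j$ and sequences of $M_j=\lceil\varepsilon_j^{-d_j}\rceil$ points. Put $\delta_j=\varepsilon_j^{2/\alpha}M_j^{-\gamma/\alpha}$, so that $\delta_j\le\varepsilon_j^{1/\sigma_j}$. For fixed $j$, both $\varepsilon_j\sqrt{M_j}$ and $\delta_j/\varepsilon_j$ tend to zero with $\varepsilon_j$. We can therefore arrange that

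$$32\varepsilon_j\sqrt{M_j}\le\varepsilon_{j-1},\qquad\delta_j\sum_{1\le\nu<j}\frac{c_\nu\varepsilon_\nu}{\delta_\nu}\le\frac{c_j\varepsilon_j}8,\qquad\delta_j^{1/j}\le c_j.\tag{20}$$

Let $\psi_j$ be the corresponding functions from Lemma 12, and put $\psi=\sum_jc_j\psi_j$. This series and the series of gradients converge uniformly. Since $4\sum_jc_j=1/16$, the function $\psi$ is $1/16$-regular. Take $X$ and $K$ from Lemma 11.

Fix $j$ and an integer $i$ such that $\lambda^\pm=i\delta_j\pm\delta_j/16$ belong to $\Lambda$. Lemma 12(b) gives a point $y\in Y\times\{0\}$ with
$$\nabla\psi_j(\lambda^+,y)-\nabla\psi_j(\lambda^-,y)=\varepsilon_je.$$
By Lemma 12(a) and (20), the terms with $\nu<j$ contribute at most $c_j\varepsilon_j/8$ in norm to the corresponding increment of $\nabla\psi$. The terms with $\nu>j$ contribute at most
$$\sum_{\nu>j}4c_\nu\varepsilon_\nu\sqrt{M_\nu}\le c_j\varepsilon_j/8.$$

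The gradient $\nabla\psi$ is $1/8$-Lipschitz in $y$. Hence (19) shows that, for every $y'\in Y\times\{0\}$,
$$z(\lambda^+,y)-z(\lambda^-,y')=\tfrac12(y-y')-c_j\varepsilon_je+u,\qquad\|u\|\le\tfrac14c_j\varepsilon_j+\tfrac18\|y-y'\|.$$
Since $e$ is orthogonal to $y-y'$,
$$\big\|\tfrac12(y-y')-c_j\varepsilon_je\big\|\ge\max\big\{c_j\varepsilon_j,\tfrac12\|y-y'\|\big\}\ge\tfrac34c_j\varepsilon_j+\tfrac18\|y-y'\|.$$
Thus one point of $S(\lambda^+)$ is at distance at least $c_j\varepsilon_j/2$ from all of $S(\lambda^-)$. Consequently,

$$H(S(\lambda^+),S(\lambda^-))\ge\tfrac12c_j\varepsilon_j\ge\tfrac12\delta_j^{\sigma_j+1/j}.\tag{21}$$

For each $\lambda\in\Lambda$ and all large $j$, some pair $\lambda^\pm$ lies within distance $\delta_j$ of $\lambda$. Hence $\omega(\lambda,\delta_j)\ge\frac14\delta_j^{\sigma_j+1/j}$. Since $\delta_j\to0$ and $\sigma_j\to\sigma$, we get $\chi(\lambda)\le\sigma$. Theorem 10(b) gives equality almost everywhere.

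Finally, for large $j$ an interval $I$ contains at least $|I|/(2\delta_j)$ disjoint intervals $[\lambda^-,\lambda^+]$. By (21), the $p$-variation on $I$ is at least
$$2^{-p-1}|I|\,\delta_j^{p(\sigma_j+1/j)-1}.$$
This tends to infinity when $p\sigma<1$. □

We close with the case in which the values of $T$ are polytopes. It includes operators with segment values, such as the one in [1, Example 12].

*Example 14.* Let $K$ be of order $2$, and let $f_1,\dots,f_q$ satisfy (H₁) with $\beta=1$ and (H₂). The weak vector variational inequality asks for $x\in K(\lambda)$ such that
$$\max_{1\le i\le q}\langle f_i(x,\lambda),y-x\rangle\ge0\qquad\forall y\in K(\lambda).$$
By separation, this is problem (2) with $T=\operatorname{conv}\{f_1,\dots,f_q\}$; see [5]. The family of convex combinations is a Lipschitz image of a simplex of dimension $q-1$, so $D\le\min\{q-1,2\}$. Theorem 10 gives the following bounds.

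| Number of criteria | Exponent almost everywhere | Locally finite $p$-variation ($n=1$) |
|---|---|---|
| $q=1$ | $\chi\ge1$ | $p>1$ |
| $q=2$ | $\chi\ge2/3$ | $p>3/2$ |
| $q\ge3$ | $\chi\ge1/2$ | $p>2$ |

All these thresholds are optimal. Let $Y$ be a point, a segment, or a triangle, of dimension $d$. Every cover in Definition 4 satisfies $\sum_ir_i^d\ge c>0$, and hence $\sum_i(r_i/\varepsilon)^2\ge c\varepsilon^{-d}$. Thus $D(Y)=d$. Theorem 13 applies with $f_i(x)=x-a_i$, where the $a_i$ are the vertices of $Y\times\{0\}\times\{0\}$, repeated if necessary. In this case $S(\lambda)$ is the Pareto set for minimizing the distances to the points $a_i$ over $K(\lambda)$.

In particular, there is a two-criteria problem in $\mathbb R^3$ whose feasible sets are parallel slices of one convex set and whose Pareto set has exponent exactly $2/3$ almost everywhere. With three criteria in $\mathbb R^4$, the exponent can be exactly $1/2$ at every parameter, by Theorem 13 and (9). In both problems, each individual solution $x_t$ has exponent at least $1$ almost everywhere.

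*Remark 15.* Theorems 10 and 13 determine the critical exponent. They do not assert the endpoint bound $\omega(\lambda,\delta)=O(\delta^\sigma)$. Also, optimality is proved within the class of Definition 1, which allows infinitely many constraints. We make no sharpness claim for a fixed finite number of smooth constraints.
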